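# LOCATING THE FIRST HARD PERTURBATION COEFFICIENT OF EVERY FINITE VALUED CONSTRAINT TEMPLATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A worst-case score that depends on a small radius $\varepsilon$ can have an easy first-order response and an NP-hard second-order response. This was recently shown for pairwise readouts in a rank-two geometry. We locate the corresponding transition for every valued constraint problem over a fixed finite template: a finite label set and finitely many local tables whose entries are rational polynomials in $\varepsilon$. Hard constraints are allowed, and the weights do not depend on $\varepsilon$. There is a computable order $\lambda$, possibly infinite, below which all coefficients of the optimum are computable in polynomial time. Thresholding the coefficient of order $\lambda$ is strongly NP-complete. Thus the dichotomy for valued constraint satisfaction, which our proof uses, extends from rational to lexicographically ordered values. For templates without hard constraints, a second computable order $\kappa\le\lambda$ governs certificates at small radii. If $\kappa$ is finite and $W$ is the total interaction weight, linear programming encloses the optimum with width $O(W\varepsilon^\kappa\log^2(1/\varepsilon))$, while width $cW\varepsilon^\kappa$ is NP-hard for some $c>0$. The results classify pairwise readouts in every fixed geometry of any rank. They also show that the quadratic order of the rank-two certificate is optimal unless $\mathrm P=\mathrm{NP}$.

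## 1 INTRODUCTION

Robust decisions often depend on the largest score attainable within a small uncertainty radius. When that maximum is hard to compute, one can expand it in the radius and keep the leading terms. The usefulness of this approach depends on how many terms are computable and how tightly the maximum can be enclosed.

Anonymous (2027) studies sums of inner products between vectors near a rank-two subspace. The maximum expands as $U_0+\Lambda\varepsilon+\Gamma\varepsilon^2$. The first two coefficients and an enclosure of quadratic width are computable in polynomial time. The third coefficient is NP-hard in a specially constructed sixteen-dimensional geometry. We ask what determines the location of this boundary, for any finite label set and any local scores.

At a fixed radius, such a problem is a valued constraint satisfaction problem (VCSP), whose exact complexity is known (Kolmogorov et al., 2017; Bulatov, 2017; Zhuk, 2020). That classification does not settle the question. A template can be NP-hard at every positive radius while all its coefficients are easy. The reason is that one weight multiplies every order of a local term, so the lower orders restrict the weighted problems that can arise at higher orders. Linear programming does not settle it either, since a first-order coefficient can encode a system of parity equations.

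The deciding property is symmetry. Take an instance invariant under a permutation of its variables of prime order larger than the number of labels. The first hard coefficient is the first order at which some such instance has no invariant optimal assignment.

The main work lies on the tractable side. Unbroken symmetry gives an averaging inequality for whole instances, whereas VCSP algorithms need one for each local term. We transfer the global inequality to a linear program by lifting the instance and collapsing the lift one variable at a time. This program needs to know which labels occur in lower-order optima. We find enough of them by searching among lifts that preserve the optimum.

**Contributions.**

- **A dichotomy at every order.** For every finite template, the coefficients below a computable order $\lambda$ are computable in polynomial time, and the next one is strongly NP-complete to threshold (Theorem 1, Sections 3–4).
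- **The best exponent for certificates.** Without hard constraints, the narrowest polynomial-time enclosure has width $W\varepsilon^{\kappa}$ up to a factor $O(\log^2(1/\varepsilon))$, unless $\mathrm P=\mathrm{NP}$. The exponent $\kappa$ is computable, and is an integer or infinite (Theorems 2 and 3).

**Application to readouts.** Both orders are computable for each fixed subspace in the model of Anonymous (2027), with no restriction on rank. Theorem 1 also holds when the weights at every variable must satisfy fixed homogeneous linear inequalities (Section 5).

## 2 MODEL AND MAIN RESULTS

Fix a set $D$ of $d$ labels. A *template* is a finite set of tables $f:D^{k_f}\to\mathbb Q[\varepsilon]\cup\{-\infty\}$ with $1\le k_f\le k$. It is *finite-valued* if $-\infty$ does not occur. An *instance* $I$ consists of variables and terms. A term $e$ has a table $f_e$, a rational weight $w_e>0$, and a scope, in which variables may repeat. An assignment $x$ has score

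$$J(x)=\sum_e w_ef_e(x_e)=\sum_{l\ge0}J_l(x)\varepsilon^l. \tag{1}$$

The expansion applies when $x$ is *feasible*, meaning $J(x)\neq-\infty$. The template is fixed and the instance is the input. Radii are rational.

Vectors $J_{\le l}=(J_0,\dots,J_l)$ are compared lexicographically. We use the following notation:

- $O_{-1}(I)$ is the set of feasible assignments.
- $O_l(I)$ is the set of feasible maximizers of $J_{\le l}$, and $U_{\le l}(I)=(U_0,\dots,U_l)$ is their value.
- $F_l(I,v)=\{x_v:x\in O_l(I)\}$ is the set of labels they give to the variable $v$.

For a feasible instance and all sufficiently small $\varepsilon>0$, the maximum score is $U(\varepsilon)=\sum_lU_l\varepsilon^l$.

**Symmetry breaking.** Fix a prime $q>d$. A *symmetric instance* is a feasible instance with a permutation $\sigma$ of its variables such that $\sigma^q=\mathrm{id}$ and $J(x\circ\sigma)=J(x)$ for all $x$. It *breaks symmetry at order* $l$ if no $x\in O_l(I)$ satisfies $x\circ\sigma=x$. Define

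$$\lambda=\min\{l\ge0:\text{some symmetric instance breaks symmetry at order }l\}, \tag{2}$$

with $\min\varnothing=\infty$.

For a finite-valued template, let $W$ be the total weight of terms with non-unary tables. Unary terms, or *fields*, may be arbitrarily large. Let $\delta(\varepsilon)\ge0$ be the least number such that every symmetric instance satisfies

$$U(\varepsilon)-\max_{x=x\circ\sigma}J(x)\le\delta(\varepsilon)W \tag{3}$$

at radius $\varepsilon$. In (2) the instance is chosen before $\varepsilon$ tends to zero. In (3) it may depend on $\varepsilon$.

Table 1: Guarantees for a fixed template. Hardness requires the relevant order to be finite.

| Quantity | Guarantee | Assumptions |
|---|---|---|
| $U_j$, $j<\lambda$ | Exact polynomial time | Any template |
| $U_\lambda$ threshold | Strongly NP-complete | Any template |
| Width $O(W\varepsilon^\kappa\log^2(1/\varepsilon))$ | One linear program | Finite-valued, small $\varepsilon$ |
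| Width $cW\varepsilon^\kappa$ | NP-hard | Finite-valued, fixed small $\varepsilon$ |

**Theorem 1 (Coefficient dichotomy).** *The order $\lambda$ is computable from the template.*

1. *For each integer $0\le j<\lambda$, a polynomial-time algorithm decides feasibility and, for feasible instances, returns $U_0,\dots,U_j$ and a member of $O_j(I)$.*
2. *If $\lambda<\infty$, deciding whether an instance is feasible with $U_\lambda\ge\tau$, for a rational threshold $\tau$, is strongly NP-complete.*

Equivalently, every finite-domain VCSP with finitely many tables taking values in lexicographically ordered $\mathbb Q^r\cup\{-\infty\}$ is in P or NP-hard, and the two cases can be told apart algorithmically.

**Theorem 2 (Certificate order).** *For a finite-valued template, either $\delta(\varepsilon)=\Theta(\varepsilon^\kappa)$ as $\varepsilon\to0^+$ for an integer $\kappa\ge0$, or $\delta(\varepsilon)=0$ for all small $\varepsilon>0$, in which case put $\kappa=\infty$. The order $\kappa$ is computable and $\kappa\le\lambda$. There are constants $C,\varepsilon_*>0$ such that, for every instance and $0<\varepsilon\le\varepsilon_*$, a polynomial-size linear program has a value $V(\varepsilon)$ with*

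$$0\le V(\varepsilon)-U(\varepsilon)\le CW\varepsilon^\kappa\log^2(1/\varepsilon). \tag{4}$$

*The right side is read as zero if $\kappa=\infty$.*

The admissible radii do not depend on the instance.

**Theorem 3 (Width at a fixed radius).** *For a finite-valued template with $\kappa<\infty$, there is $c>0$ with the following property. At every fixed sufficiently small $\varepsilon>0$, it is NP-hard to distinguish $U(\varepsilon)\ge\tau$ from $U(\varepsilon)<\tau-cW\varepsilon^\kappa$.*

An enclosure of width $cW\varepsilon^\kappa$ would distinguish these cases, so the exponent in (4) is optimal unless $\mathrm P=\mathrm{NP}$.

**Operations and relaxations.** An operation $g:D^m\to D$ acts on $m$ tuples coordinatewise. It *preserves* a set of tuples if the set is closed under it. It is *cyclic* if rotating its arguments does not change its value. A distribution $\omega$ on $m$-ary operations *improves* a function $\varphi$ with values in $\mathbb Q\cup\{-\infty\}$ if

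$$\mathbb E_{g\sim\omega}\,\varphi(g(x^1,\dots,x^m))\ge\tfrac1m\textstyle\sum_t\varphi(x^t)\quad\text{for all }x^1,\dots,x^m.$$

A point $\mu$ of the *basic LP* has a distribution $\mu_v$ on labels for each variable, and a distribution $\mu_e$ on tuples of finite value for each term. The marginal of $\mu_e$ at a position occupied by $v$ must be $\mu_v$. Its score is $J(\mu)=\sum_ew_e\mathbb E_{\mu_e}f_e$.

Theorem 1 uses two published results.

**(CSP)** Consider finitely many relations on a set of size less than $q$. Their constraint satisfaction problem is in P if some cyclic $q$-ary operation preserves all of them (Bulatov, 2017; Zhuk, 2020). Otherwise it is NP-complete (Bulatov et al., 2005; Barto & Kozik, 2012).

**(KKR)** Suppose one distribution on cyclic operations of arity at least two improves every term of a feasible instance with values in $\mathbb Q\cup\{-\infty\}$. Restrict each variable to the labels it takes in feasible assignments. Then the basic LP value equals the optimum (Kolmogorov et al., 2017).

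## 3 AN EXACT COEFFICIENT ORACLE

Instances can be scaled by positive rationals, and added with any identifications among their variables. We repeatedly use the following *gluing rule*. If some assignment of a sum restricts to a member of $O_l$ of every summand, then $O_l$ of the sum consists of exactly those assignments.

### 3.1 Unbroken symmetry gives an averaging inequality

**Lemma 4 (Global averaging).** *Let $0\le l<\lambda$.*

1. *There is a distribution $\omega_l$ on cyclic $q$-ary operations that, for every instance $I$, improves the function equal to $J_l$ on $O_{l-1}(I)$ and to $-\infty$ elsewhere.*
2. *There are a set $B_l\subseteq D$, a map $r_l:D\to B_l$, and a cyclic operation $g_l:D^q\to B_l$ with $r_l(b)=g_l(b,\dots,b)=b$ on $B_l$. Both $r_l$ and $g_l$ preserve $O_{l-1}(I)$ and $O_l(I)$ for every $I$.*

*Proof.* A *test* is an instance $I$ together with $x^1,\dots,x^q\in O_{l-1}(I)$. Rename each variable $v$ as $(x^1_v,\dots,x^q_v)$. This gives an instance on the variable set $D^q$, whose assignments are the $q$-ary operations. The operation $g$ has score $J(g(x^1,\dots,x^q))$, and the projections recover $x^1,\dots,x^q$.

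Let $\mathcal G$ be the set of cyclic operations that preserve every set $O_{l-1}(I)$. For each other cyclic operation, choose a test on which it fails. Let $I_0$ be the sum of these tests.

Take any positive rational combination $I_1$ of finitely many tests, and a rational $\eta>0$. Sum $I_1+\eta I_0$ over the $q$ rotations of $D^q$. The result is symmetric, so some cyclic operation $g$ is optimal through order $l$. By the gluing rule, $g\in\mathcal G$. Comparing $g$ with a projection shows that its order-$l$ score on $I_1+\eta I_0$ is at least the average over the projections.

Since $\mathcal G$ is finite, letting $\eta\to0$ gives a member of $\mathcal G$ with the same property for $I_1$ alone. The minimax theorem now gives a distribution on $\mathcal G$ that satisfies the required inequality on any prescribed finite set of tests. Compactness gives one for all tests. This proves part 1.

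Any $g$ in the support of $\omega_l$ preserves every $O_{l-1}(I)$. It also preserves every $O_l(I)$, because no output scores more than the optimum.

Among the unary maps that preserve all these sets, choose $r_l$ with smallest image $B_l$. By minimality, it permutes $B_l$, so after passing to a power it fixes $B_l$ pointwise. Again by minimality, $u(a)=r_l(g(a,\dots,a))$ permutes $B_l$. If $u^n$ is the identity on $B_l$, take $g_l=u^{n-1}\circ r_l\circ g$. □

Part 1 says nothing about a single term inside a larger instance. Hence (KKR) cannot be applied to $I$ directly.

### 3.2 Lifts make the relaxation exact

Let $\mathcal P^s$ be the basic LP polytope of $I$ for $s$ simultaneous assignments. A point $\nu$ has a distribution $\nu_v$ on $D^s$ for each variable. For each term, it has a distribution $\nu_e$ on $k_{f_e}\times s$ matrices whose columns have finite value. A row at a position occupied by $v$ must have law $\nu_v$. Thus $\mathcal P^1$ is the basic LP.

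A rational $\nu\in\mathcal P^s$ defines a *lift* $I_\nu$, with score $J^\nu$. Its variables are the pairs $(v,\mathbf a)$ with $\nu_v(\mathbf a)>0$. The pairs with a given $v$ form the *fibre* of $v$. Each matrix $X$ with $\nu_e(X)>0$ gives a term with table $f_e$ and weight $w_e\nu_e(X)$, on the variables named by its rows. Three facts follow from the definition.

- An assignment of $I$ pulls back to an assignment of $I_\nu$ that is constant on fibres and has the same score.
- A feasible assignment $y$ of $I_\nu$ pushes $\nu$ forward to a point of $\mathcal P^1$ with score $J^\nu(y)$.
- The *coordinate assignments* $\pi_t(v,\mathbf a)=a_t$ are feasible.

**Lemma 5 (Exact relaxation).** *Let $0\le l<\lambda$ and let $I$ be feasible. If $\mu\in\mathcal P^1$ and each $\mu_v$ is supported on $F_{l-1}(I,v)$, then $J_{\le l}(\mu)\le U_{\le l}(I)$.*

*Proof.* We use induction on $l$. It suffices to treat rational $\mu$. The sets $F_h$ decrease with $h$, so by induction we may assume $J_{\le l-1}(\mu)=U_{\le l-1}$. For $l=0$ this condition is empty. We must show that $J_l(\mu)\le U_l$.

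*A symmetric lift.* Let $m$ be a common denominator of $\mu$. Define $\nu\in\mathcal P^m$ by taking $\nu_v$ uniform on the words with letter frequencies $\mu_v$, and $\nu_e$ uniform on the matrices with column frequencies $\mu_e$. Permuting the $m$ positions preserves $J^\nu$ and acts transitively on each fibre. Also $J^\nu(\pi_1)=J(\mu)$.

Let $T$ be the set of feasible assignments $y$ of $I_\nu$ that use only labels from $F_{l-1}(I,v)$ on the fibre of each $v$ and satisfy $J^\nu_{\le l-1}(y)=U_{\le l-1}$. Put $\varphi=J_l^\nu$ on $T$ and $\varphi=-\infty$ elsewhere. Note that $\pi_1\in T$.

*The distribution $\omega_l$ improves $\varphi$.* At every variable $(v,\mathbf a)$, attach a fresh copy of $\eta I$ by identifying its variable $v$ with $(v,\mathbf a)$. Call the result $H$. We claim that, for $-1\le h<l$, the set $O_h(H)$ consists of the feasible assignments that satisfy both conditions below:

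- every attached copy receives a member of $O_h(I)$;
- the lift has score $U_{\le h}$ through order $h$.

This is clear for $h=-1$. If it holds for $h-1$, then every member of $O_{h-1}(H)$ uses labels from $F_{h-1}(I,v)$ on the fibre of $v$. The lemma at order $h$ bounds the order-$h$ score of the lift by $U_h$. Each attached copy contributes at most $\eta U_h$. Using one member of $O_h(I)$ everywhere attains all these bounds together, which proves the claim for $h$.

Thus $O_{l-1}(H)$ does not depend on $\eta$, and its restriction to the lift is $T$. Extend any $q$ members of $T$ to $O_{l-1}(H)$, apply Lemma 4 to $H$, and let $\eta\to0$. This shows that $\omega_l$ improves $\varphi$.

*Collapsing the fibres.* Order the variables of $I$ as $v_1,\dots,v_n$. Let $M_t$ be the maximum of $\varphi$ over assignments that are constant on each of the first $t$ fibres. Then $M_0\ge J_l(\mu)$ and $M_n=U_l$. It remains to prove that $M_t=M_{t-1}$.

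For an assignment $z$ of the fibre of $v_t$, let $\psi(z)$ be the maximum of $\varphi$ over extensions of $z$ that are constant on each of the first $t-1$ fibres. The function $\psi$ has three properties.

- It is improved by $\omega_l$, as one sees by choosing maximizing extensions.
- It is invariant under a transitive group of permutations of its arguments.
- Its finite tuples use only labels from $F_{l-1}(I,v_t)$. Every constant tuple over this set is finite, by pulling back a member of $O_{l-1}(I)$.

Consider the instance with the single term $\psi$ and hard equality constraints between its arguments. Every distribution improves equality, so (KKR) applies. The optimum is $M_t$, and the feasible labels of each variable are exactly $F_{l-1}(I,v_t)$. The uniform distribution on the orbit of a maximizer of $\psi$ has identical marginals. It therefore extends to a point of the restricted basic LP with value $\max\psi=M_{t-1}$. Hence $M_{t-1}\le M_t$, and the reverse inequality is immediate. □

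### 3.3 A local description of the optimal set

Lemma 5 requires information about the sets $F_{l-1}(I,v)$, which can be NP-hard to compute even when $\lambda=\infty$ (Section 4.2). Their intersections with $B_l$ will suffice. To compute these, we describe each optimal set by local relations that inherit the operations of Lemma 4.

Call a relation an *$i$-relation* if it is empty, or is the set of values taken by $O_i(H)$ on some tuple of variables of some instance $H$.

**Lemma 6 (Local description).** *Let $-1\le i<\lambda$. Suppose that $U_l$ and the sets $F_{l-1}(\cdot,v)\cap B_l$ are computable in polynomial time on all feasible instances, for $0\le l\le i$. Given an instance $I$, feasible if $i\ge0$, one can compute in polynomial time $i$-relations $R_e$ such that*

$$O_i(I)=\{x:x_e\in R_e\text{ for every term }e\}. \tag{5}$$

*Proof.* Discard the variables that occur in no term, and put $s=d^k$. For a rational $\nu\in\mathcal P^s$, consider the conditions:

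- $(a_l)$: $F_{l-1}(I_\nu,(v,\mathbf a))\cap B_l\subseteq F_{l-1}(I,v)$ for every variable $(v,\mathbf a)$ of the lift.
- $(b_l)$: $J^\nu_l(\pi_t)=U_l(I)$ for $t=1,\dots,s$.

Both can be checked in polynomial time. Call $\nu$ *faithful* if they hold for all $0\le l\le i$.

If $\mathcal P^s$ is empty, then $I$ is infeasible and we take $R_e=\varnothing$. Otherwise a faithful point exists. For $i=-1$, every rational point is faithful. For $i\ge0$, take the point concentrated on $(x,\dots,x)$ with $x\in O_i(I)$, whose lift is a copy of $I$.

We first observe that

$$(a_l)\quad\Longrightarrow\quad U_{\le l}(I_\nu)=U_{\le l}(I). \tag{6}$$

Pullback gives one inequality. For the other, apply $r_l$ to a member of $O_l(I_\nu)$. The result is still optimal, and by $(a_l)$ its pushforward satisfies the hypothesis of Lemma 5.

*Step 1: optimal sets are constant inside a face.* Let $\Phi$ be the face of $\mathcal P^s$ whose relative interior contains $\nu$. It consists of the points whose support is contained in that of $\nu$. A feasible assignment $y$ of $I_\nu$ restricts to a feasible assignment of every lift from $\Phi$. Its score $J^{\nu'}(y)$ is a linear function of $\nu'\in\Phi$.

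Suppose that $(a_0),\dots,(a_l)$ hold at $\nu$. We claim that all rational points $\nu'$ in the relative interior have the same set $O_l(I_{\nu'})$, and that its members have score $U_{\le l}(I)$ throughout $\Phi$.

For $l=-1$ this holds because the supports agree. Assume it for $l-1$. Condition $(a_l)$ depends only on $O_{l-1}$, so it holds at every rational interior point. By (6) and continuity,

$$J_l^{\nu'}(y)\le U_l(I)\qquad\text{for all }y\in O_{l-1}(I_\nu),\ \nu'\in\Phi. \tag{7}$$

A linear function that attains an upper bound at one interior point attains it throughout $\Phi$. Together with (6), this proves the claim for $l$.

*Step 2: find a faithful point of largest support.* Maintain a face $\Phi$ that contains all faithful points, starting with $\mathcal P^s$. Compute a rational point $\nu$ in its relative interior. If $\nu$ is not faithful, let $l$ be the first order at which a condition fails.

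Suppose $(a_l)$ fails at $(v,\mathbf a)$, as witnessed by some $y\in O_{l-1}(I_\nu)$. By Step 1 and (6) at order $l-1$, the restriction of $y$ lies in $O_{l-1}(I_{\nu'})$ for every faithful $\nu'$. For $l=0$ this is just feasibility. Such a point must therefore have $\nu'_v(\mathbf a)=0$. Impose this equation on $\Phi$.

Otherwise $(a_l)$ holds and $(b_l)$ fails for some $t$. The lower-order conditions give $\pi_t\in O_{l-1}(I_\nu)$. By (7), the equation $J_l^{\nu'}(\pi_t)=U_l(I)$ defines a proper face of $\Phi$ that contains all faithful points. Impose this equation.

Each step lowers the dimension. Faces are stored by their supports, so linear programming finds interior points of polynomial bit length. After polynomially many steps we obtain a faithful $\nu$ whose support contains that of every faithful point.

*Step 3: optimal assignments can replace coordinates.* Let $y^1,\dots,y^s\in O_i(I_\nu)$, and let $\nu'$ be the pushforward of $\nu$ under $(y^1,\dots,y^s)$. We show that $\nu'$ is faithful.

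Its coordinate assignments have the scores of the $y^t$, so $(b_l)$ follows from (6). Every assignment of $I_{\nu'}$ pulls back to $I_\nu$ with the same score and the same set of labels on each fibre. The optimum of $I_{\nu'}$ therefore lies between those of $I$ and $I_\nu$, which agree through order $i$. Hence members of $O_{l-1}(I_{\nu'})$ pull back into $O_{l-1}(I_\nu)$, and $(a_l)$ is inherited.

*Step 4: read off the relations.* For each term $e$, choose a matrix $X_e$ in the support of $\nu_e$ with the largest number of distinct columns. Let $R_e$ be its set of columns. Write $y(X_e)$ for the value of $y$ on the corresponding scope of the lift. We claim that

$$R_e=\{y(X_e):y\in O_i(I_\nu)\}. \tag{8}$$

The coordinate assignments lie in $O_i(I_\nu)$, which gives one inclusion. Suppose some $y(X_e)$ is not a column. Then $X_e$ has fewer than $s$ distinct columns, so the column at some position $t$ is repeated. Apply Step 3 with $y$ in place of $\pi_t$ and the other coordinates unchanged. The resulting faithful point uses a matrix with more distinct columns, a contradiction. Thus $R_e$ is an $i$-relation.

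A member of $O_i(I)$ pulls back into $O_i(I_\nu)$, so it satisfies every $R_e$ by (8). Conversely, suppose $x_e\in R_e$ for all $e$. Applying Step 3 to $(\pi_t,\dots,\pi_t)$, for a suitable $t$ depending on $e$, shows that the matrix $(x_e,\dots,x_e)$ lies in the support of $\nu_e$. So the point concentrated on $(x,\dots,x)$ belongs to $\Phi$. By Step 1, $\pi_1$ has score $U_{\le i}(I)$ at that point. Hence $x\in O_i(I)$. □

### 3.4 The algorithm

Consider a constraint problem made of $(l-1)$-relations or $l$-relations of arity at most $k$, with some variables pinned to labels in $B_l$. Applying $r_l$ shows that it has a solution exactly when it has one inside $B_l$. On $B_l$, the operation $g_l$ preserves these relations and all singletons. There are only finitely many such relations, so (CSP) decides the problem in polynomial time. Pinning variables one at a time finds a solution.

**Algorithm 1: Coefficients through a fixed order $j<\lambda$**

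1. Describe $O_{-1}(I)$ by Lemma 6. Report infeasibility if it has no member inside $B_0$.
2. For $l=0,\dots,j$:
   - Compute each set $F_{l-1}(I,v)\cap B_l$ by pinning $v$ in the description of $O_{l-1}(I)$.
   - Maximize $J_{\le l}$ lexicographically over the points of $\mathcal P^1$ supported on these sets. Record the value as $U_{\le l}$.
   - Describe $O_l(I)$ by Lemma 6.
3. Return $U_{\le j}$ and a solution of the last description.

The recorded value is at most $U_{\le l}$ by Lemma 5. The value $U_{\le l}$ is attained by $r_l\circ x$ for any $x\in O_l(I)$. The lexicographic maximum is found by $l+1$ linear programs.

Describing $O_l$ calls the descriptions of $O_{-1},\dots,O_{l-1}$ on polynomially many lifts of polynomial size. The recursion has constant depth, so the total time is polynomial. This proves Theorem 1(1).

## 4 THE FIRST HARD ORDER

### 4.1 Broken symmetry gives hardness

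Let $\lambda<\infty$. Suppose a cyclic $q$-ary operation $g$ preserved every set $O_\lambda(I)$. For any symmetric instance and any $x\in O_\lambda(I)$, the assignment $g(x,x\circ\sigma,\dots,x\circ\sigma^{q-1})$ would be optimal and invariant. This contradicts (2).

For each cyclic $g$, we may therefore choose an instance $I_g$ whose set $O_\lambda(I_g)$ it does not preserve. By (CSP), these finitely many relations have an NP-complete constraint problem.

Given an input to that problem, replace each constraint by a copy of the corresponding $I_g$. Let $(T_0,\dots,T_\lambda)$ be the sum of their optimal values. The input is satisfiable exactly when the resulting instance is feasible and has $U_{\le\lambda}=(T_0,\dots,T_\lambda)$. No larger value is possible.

If $\lambda=0$, use the threshold $T_0$. Otherwise, first compute feasibility and the lower coefficients by Theorem 1(1). Output a fixed negative instance if the instance is infeasible or the coefficients do not match. In the remaining case, use the threshold $T_\lambda$. All numbers have fixed denominators and polynomially bounded numerators.

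For membership in NP, guess a feasible assignment and compare its score with the computed lower coefficients and the threshold. This proves Theorem 1(2).

**Computing the order.** Suppose $I$ breaks symmetry at order $l$, and choose $x\in O_l(I)$. Rename each variable $v$ as $(x_v,x_{\sigma v},\dots,x_{\sigma^{q-1}v})$. The new instance on $D^q$ is invariant under rotation and has the same optimum through order $l$. Its invariant assignments pull back to invariant assignments of $I$, so it also breaks symmetry.

Instances on $D^q$ are described by finitely many nonnegative weights. Rotation invariance and symmetry breaking are Boolean combinations of rational linear inequalities in these weights, so the existence of such an instance is decidable. The sets $O_l$ stop changing at the largest degree in the template. Hence $\lambda$ is computable, which completes Theorem 1.

### 4.2 Three separating templates

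**Hard at every radius, easy at every order.** On $\{0,1\}$, take

$$f(x,y)=\varepsilon\,\mathbf 1[x\ne y]-x-y,\qquad f'(x,y)=\varepsilon(x+y).$$

At a fixed positive radius, $f+f'/\varepsilon$ encodes maximum cut. With weights independent of $\varepsilon$, it is optimal to give label $0$ to the variables that occur in an $f$-term and label $1$ to the rest. Thus $\lambda=\infty$. Placing $f+f'/\varepsilon$ on the edges of a $q$-cycle shows that $\kappa\le2$.

**Easy coefficients beyond linear programming.** On $\{0,1,*\}$, let $R$ range over the two ternary Boolean parity relations. Take the tables

$$\mathbf 1[x\in R\cup\{(*,*,*)\}]+\varepsilon\,\mathbf 1[x\in R].$$

Then $U_1$ is the total weight of the connected components whose equations are solvable. The basic LP reports $W$ on every instance.

**Easy coefficients with hard optimal sets.** Let $R$ instead be the one-in-three relation, and reward $(*,*,*)$ at first order in place of $R$. The assignment that is $*$ everywhere is always optimal. Nevertheless, computing $F_0(I,v)$ is NP-hard.

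### 4.3 From coefficients to certificates

Now let the template be finite-valued. After a fixed shift and scaling, its non-unary tables take values in $[0,1]$ for $0\le\varepsilon\le1$. Fix a radius. For a matrix $X$, let $\operatorname{avg}f(X)$ be the mean of $f$ over its columns. Call a distribution on $m$-ary operations *$\eta$-admissible* if, for all tables $f$ and all matrices $X$ with $m$ columns,

$$\mathbb E\,f(g(X))\ge\operatorname{avg}f(X)-\eta\,\mathbf 1[f\text{ is not unary}]. \tag{9}$$

**Lemma 7 (Duality).** *The number $\delta(\varepsilon)$ is the least $\eta\ge0$ for which some distribution on cyclic $q$-ary operations is $\eta$-admissible.*

*Proof.* The least such $\eta$ is the value of a finite linear program. It is at most one: order the labels and output a uniformly chosen order statistic. Applying an $\eta$-admissible distribution to the $q$ rotations of an optimal assignment gives $\delta\le\eta$.

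Conversely, an optimal dual solution weights the pairs $(f,X)$, with total non-unary weight at most one. It defines an instance on $D^q$ in which every cyclic operation scores at least $\eta$ below the average projection. Averaging this instance over rotations gives $\delta\ge\eta$. □

Solve this program over the ordered field $\mathbb Q(\varepsilon)$, with $\varepsilon$ a positive infinitesimal. Its optimal primal and dual solutions remain optimal at all sufficiently small positive radii. Hence $\delta$ agrees there with a computable, bounded rational function. This defines $\kappa$. An instance that breaks symmetry at order $\lambda$ makes the left side of (3) $\Omega(\varepsilon^\lambda)$, so $\kappa\le\lambda$.

Appendix A bounds the error of the basic LP by $O(W\eta\log^2(1/\eta))$ for every small positive $\eta\ge\delta$. Taking $\eta=\Theta(\varepsilon^\kappa)$ gives (4) when $1\le\kappa<\infty$. For $\kappa=\infty$, let $\eta\to0$. For $\kappa=0$, independent sampling from the LP marginals loses at most $W$. This proves Theorem 2.

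Appendix B shows that error $c_0\delta W$ is NP-hard, where $c_0>0$ depends only on $d$ and $q$. This proves Theorem 3.

## 5 APPLICATION: PAIRWISE READOUTS AND BALANCED WEIGHTS

**Readouts of any rank.** Fix a rational subspace $S\subseteq\mathbb R^n$ with orthogonal projector $P$. The model of Anonymous (2027), with its rank restriction removed, maximizes

$$\sum_{i<j}w_{ij}\langle b_i,b_j\rangle+\sum_i\langle h_i,b_i\rangle,\qquad w_{ij}\ge0,\quad h_i\in S\cap\mathbb R^n_+, \tag{10}$$

over $b_i\in K_\varepsilon=\{b\in[0,1]^n:\|b-Pb\|_\infty\le\varepsilon\}$.

**Corollary 8 (Every fixed geometry).** *There are orders $\kappa(S)\le\lambda(S)$, computable from $S$, for which the algorithmic and hardness conclusions of Theorems 1–3 hold for (10), with $W=\sum_{i<j}w_{ij}$.*

*Proof.* For small $\varepsilon>0$, the vertices of $K_\varepsilon$ are given by a fixed finite family of feasible rational affine functions of $\varepsilon$, one for each feasible basis. Use them as labels. The tables are their pairwise inner products and their inner products with the extreme rays of $S\cap\mathbb R^n_+$. Since (10) is affine in each vector, every readout is an instance of this template with the same maximum.

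A template instance may also contain terms $\langle b_i,b_i\rangle$. Its score is convex in each vector, so its maximum over $K_\varepsilon$ is still attained at vertices. Replace each $b_i$ by two vectors $b_i',b_i''$. Use $\langle b_i',b_i''\rangle$ for $\langle b_i,b_i\rangle$, and the mean of the two vectors in all other terms. This gives a readout with the same $W$. It has the same maximum, because $\langle b',b''\rangle\le\|(b'+b'')/2\|^2$, with equality when $b'=b''$. □

Suppose $\mathrm P\ne\mathrm{NP}$. For the sixteen-dimensional geometry of Anonymous (2027), the coefficient results of that paper give $\lambda(S)=2$. Its enclosure of width $2nW\varepsilon^2$, combined with our Theorem 3, gives $\kappa(S)\ge2$. Hence $\kappa(S)=2$, and for some $c>0$ no polynomial-time enclosure has width $cW\varepsilon^2$ at any fixed small radius. That paper excluded a fully polynomial approximation scheme, but left open enclosures of smaller order.

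**Balanced weights.** The *degree vector* of a variable lists, for each table and each position, the total weight of the terms in which the variable occupies that position. Fix a rational polyhedral cone, and call an instance *balanced* if all its degree vectors lie in the cone. For example, one can require each field to be proportional to the weighted degree of its variable.

**Corollary 9 (Balanced instances).** *Theorem 1 holds for balanced instances, with the minimum in (2) taken over balanced symmetric instances.*

*Proof.* Sections 3 and 4.1 form instances only by scaling, addition, identification of variables, and lifting. These operations scale or add degree vectors. In particular, the degree vector of $(v,\mathbf a)$ in $I_\nu$ is $\nu_v(\mathbf a)$ times that of $v$. The auxiliary problems given to (CSP) and (KKR) need no balance condition. In the computation of $\lambda$, balance adds finitely many linear inequalities. □

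## 6 RELATED WORK

**Valued constraints.** Schiex et al. (1995) formulated VCSPs over general ordered valuation structures. The classification for rational values is due to Thapper & Živný (2016) in the finite-valued case. In general it is due to Kozik & Ochremiak (2015) and Kolmogorov et al. (2017), together with the CSP dichotomy. It is the order-zero case of Theorem 1 and an ingredient of our proof. We know of no earlier classification for lexicographic values whose coordinates share their weights.

Instances on $D^q$ and the use of optimal sets as relations are standard (Kozik & Ochremiak, 2015; Fulla & Živný, 2016). So is the representation of LP points by words with prescribed frequencies (Kolmogorov et al., 2015). The new steps are Lemmas 5 and 6, which need an averaging inequality only for whole instances.

**Approximation.** Appendix A iterates cyclic operations, following Brown-Cohen & Raghavendra (2015), who treat exact, measure-preserving fractional polymorphisms. Appendix B adapts the duality argument of Kozik & Ochremiak (2015) and the Markov chains of operations of Kolmogorov et al. (2015). Barto et al. (2024) develop a general algebraic theory of gap reductions. Raghavendra (2008), combined with the announced proof of the Unique Games Conjecture (OpenAI, 2026), identifies the approximation threshold at each fixed radius with a semidefinite integrality gap. That characterization does not give the order at which the gap vanishes, and we do not use it.

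**Sensitivity.** Anonymous (2027) is the source of our question. Its rank-two algorithms are polynomial even when the ambient dimension is part of the input, whereas ours require a fixed geometry. Hladík (2024) shows that worst-case first derivatives of degenerate linear programs can be hard to compute.

## 7 CONCLUSION

For every fixed finite template, the first hard perturbation coefficient is the first order at which a cyclic symmetry of large prime order can be broken. Without hard constraints, the largest normalized gain from breaking that symmetry also determines the best exponent for polynomial-time certificates, unless $\mathrm P=\mathrm{NP}$. Constants and running-time exponents depend on the template, and our two width bounds differ by a squared logarithm.

## AI USE STATEMENT

This paper was written by an AI system. No computer calculation is used in the proofs, and they have not been machine-checked.

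## A ROUNDING THE BASIC RELAXATION

Use the normalization of Section 4.3. Rewrite each term as a function of its distinct variables. The inequality (9) for its original table still applies to it. Let $V$ be the resulting basic LP value.

**Lemma 10 (Rounding).** *Let $0<\eta\le1/2$. If a distribution $\omega$ on cyclic $q$-ary operations is $\eta$-admissible, then $V-U=O(W\eta\log^2(1/\eta))$, with a constant depending only on $d,q,k$.*

*Proof.* Draw $g_1,g_2,\dots$ independently from $\omega$. For a distribution $\rho$ on tuples, put $\rho^0=\rho$, and let $\rho^t$ be the law of $g_t$ applied to $q$ independent samples from $\rho^{t-1}$. This evolution commutes with marginals and products. Extend $f$ linearly to signed measures.

Composing $s$ consecutive operations along a tree gives an operation $G$ with arguments indexed by $\mathbb Z_q^s$. By (9),

$$\mathbb E f(G(X))\ge\operatorname{avg}f(X)-s\eta. \tag{11}$$

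The leaves below a node of height $h$ form a *block*. By cyclicity, translating the arguments within one block by an element of $\mathbb Z_q^h$ does not change the value of $G$. Fix the least $s$ with $q^s\ge2dq/\eta$.

*Separating one coordinate.* Split the coordinates into one coordinate and the rest. Let $\alpha,\beta$ be the two marginals of $\rho$. Put $\tilde\rho=\alpha\otimes\beta$ and $z=f(\rho)-f(\tilde\rho)$. We claim that, with $\gamma=1/(15dq^2)$,

$$\mathbb E f(\tilde\rho^{\,s})\ge f(\tilde\rho)+\gamma(z-\eta)-s\eta. \tag{12}$$

For $z<\eta$, this follows from (11). Suppose $z\ge\eta$. Let $\beta_a$ be the conditional law of the rest given label $a$ in the chosen coordinate. Then

$$z=\sum_a\alpha(a)\phi_a,\qquad\phi_a=f\big((\mathbf 1_a-\alpha)\otimes(\beta_a-\beta)\big)\le2,$$

where $\mathbf 1_a$ is the point mass at $a$. Choose $a$ with $\alpha(a)\phi_a\ge z/d$, and put $p=\alpha(a)/q$. Let $L$ be the largest power of $q$ with $Lp\le1$. Since $\eta/(2dq)\le p\le1/q$, we have $q\le L\le q^s$.

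Generate $q^s$ independent columns from $\tilde\rho$ as follows. Mark each of the two parts of each column independently with probability $p$. Sample marked parts from $\mathbf 1_a$ and $\beta_a$. Sample unmarked parts from $(\alpha-p\mathbf 1_a)/(1-p)$ and $(\beta-p\beta_a)/(1-p)$.

Consider a block of size $L$ that has exactly one mark in each part, in different columns. Translate the chosen row within the block so that the marks meet. This leaves the output of $G$ unchanged. Conditional on the marks, it raises the expected sum of $f$ over the block by $\phi_a/(1-p)^2\ge\phi_a$. The expected gain per column is therefore at least

$$(L-1)p^2(1-p)^{2L-2}\phi_a\ge\frac{p\phi_a}{2qe^2}\ge\gamma z.$$

Applying (11) to the rearranged matrix proves (12).

*Iteration.* Put $z_n=f(\rho)-ns\eta-\mathbb E f(\tilde\rho^{\,ns})$. By (11), $z_n\le\mathbb E[f(\rho^{ns})-f(\tilde\rho^{\,ns})]$. Applying (12) conditionally to $\rho^{ns}$ gives

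$$z_{n+1}-\eta\le(1-\gamma)(z_n-\eta).$$

Since $z_0\le1$, there is $T=O(\log^2(1/\eta))$, independent of $f$ and $\rho$, with $\mathbb E f(\tilde\rho^{\,T})\ge f(\rho)-(T+2)\eta$.

Apply this to each coordinate in turn. Coordinates that have been separated remain independent. If the arity is below $k$, use (11) for the remaining steps. After $kT$ steps, the product of the evolved marginals has expected score at least $f(\rho)-k(T+2)\eta$.

Finally, take an optimal LP point $\mu$ and sample the variables independently from $\mu_v^{kT}$. Each non-unary term loses at most $k(T+2)\eta$ per unit weight in expectation. Fields lose nothing, by (9). □

## B HARDNESS AT A FIXED RADIUS

We use two further published facts.

First, there is a rational $0<\rho<1$ for which the following problem is NP-hard. Given triples of distinct Boolean variables, distinguish the case that some assignment makes exactly one variable true in every triple from the case that every assignment fails on at least a $\rho$ fraction. This follows from the PCP theorem and constant-size gadgets (Arora et al., 1998; Schaefer, 1978).

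Second, let $\mathcal C$ be a *clone* on $D$: a set of operations that contains the projections and is closed under composition. Suppose $\mathcal C$ has no cyclic $q$-ary operation. Then one can assign to every $g\in\mathcal C$ an argument position $\xi(g)$, compatibly with permuting and identifying arguments (Barto & Kozik, 2012; Barto et al., 2018, Theorem 1.4).

**Lemma 11 (Gap).** *There is $c_0>0$, depending only on $d$ and $q$, such that, at any fixed radius with $\delta>0$, it is NP-hard to distinguish $U\ge\tau$ from $U<\tau-c_0\delta W$.*

*Proof.* Let $N$ be the number of ternary operations, and put $\theta=\rho/(4N)$. Choose $t\ge1$ so that every set of ternary operations that contains the projections and generates a cyclic $q$-ary operation does so by a complete ternary tree of depth $t$. There are finitely many such sets, and projections allow padding, so $t$ exists. Put

$$\zeta=(\theta/(Nq))^{3^t},\qquad c_0=\zeta/(2t),\qquad p=c_0\delta.$$

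Let $\mathcal S$ contain the ternary operations that have mass at least $\theta$ in some $p$-admissible distribution. It contains the projections, since their uniform distribution is $0$-admissible.

*The set $\mathcal S$ generates no cyclic $q$-ary operation.* Suppose it does. Averaging witnesses gives a $p$-admissible distribution with mass at least $\theta/N$ on each member of $\mathcal S$. Label the internal nodes of a ternary tree of depth $t$ independently from this distribution. Label its leaves independently and uniformly with the $q$ arguments. The resulting random operation is $tp$-admissible, and is cyclic with probability at least $\zeta$.

Draw independent copies $g_1,g_2,\dots$ of this operation. At step $n$, replace a $q$-tuple by the values of $g_n$ on its $q$ rotations. Stop after the first cyclic $g_n$. Each step commutes with rotation, and the last step outputs a constant tuple. Its entry is therefore a cyclic function of the input.

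Apply this process to the rows of a matrix. Each step lowers $\operatorname{avg}f$ by at most $tp$ in conditional expectation, and does not lower it for unary $f$. The expected number of steps is at most $1/\zeta$. By optional stopping, the resulting cyclic operation is $(tp/\zeta)$-admissible. Since $tp/\zeta=\delta/2$, this contradicts Lemma 7.

*A gadget that penalizes operations outside $\mathcal S$.* Every $p$-admissible distribution gives these operations total mass less than $\rho/4$. Apply LP duality to the maximum of this mass. The multipliers of (9) define an instance $J^*$ on $D^3$, with non-unary weight $W^*$. Let $A$ be the average score of the projections. Duality gives a number $\beta$ such that

$$J^*(g)\le A+\beta-\mathbf 1[g\notin\mathcal S]\ \text{ for all }g,\qquad\beta+pW^*<\rho/4. \tag{13}$$

Averaging over the projections gives $\beta\ge0$. Each projection scores at least $A-2\beta$.

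*The reduction.* Give each Boolean variable $z$ a table of variables $h_z(a,b)$, indexed by $D^2$. Give each triple $(z_1,z_2,z_3)$ a copy of $J^*$, with variables $g(a,b,c)$. For all $a,b$, identify

$$g(b,a,a)=h_{z_1}(a,b),\qquad g(a,b,a)=h_{z_2}(a,b),\qquad g(a,a,b)=h_{z_3}(a,b).$$

With $M$ triples, $W=MW^*$. Put $\tau=M(A-2\beta)$.

Given a satisfying assignment, let $h_z$ be the second projection if $z$ is true and the first projection otherwise. Each triple can then use the projection onto its true position. Hence $U\ge\tau$.

Conversely, take any labelling, and let $\xi$ be the position map of the clone generated by $\mathcal S$. Declare $z$ true when $h_z$ belongs to this clone and $\xi(h_z)=2$. Every triple whose operation lies in $\mathcal S$ then has exactly one true variable. In the negative case, at least $\rho M$ triples therefore use operations outside $\mathcal S$. By (13),

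$$U\le M(A+\beta-\rho)=\tau-M(\rho-3\beta)<\tau-M\rho/4<\tau-pW.\qquad\square$$
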